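\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\val}[2]{\langle #1,#2\rangle}
\newcommand{\rd}[1]{\lfloor #1\rfloor_{\delta}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\topk}{top}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Tight Bounds for Symmetric Cut Pools and\\ Symmetry-Aware Lifting in Benders Decomposition}
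\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Benders decomposition for assignment problems with identical items, a symmetric cut pool stores one cut per orbit.
Hojny and Roy raised the hope that, with $g$ classes of identical items, a conflict cut has only about $g!$ different liftings, and they noted that the reasoning behind this hope fails.
We determine the worst-case behavior over all monotone feasibility oracles.

For $g,r\ge3$, the maximum number of inequivalent sequential liftings of a conflict of size $r+1$ is $2^{\Theta(g\sqrt r)}$.
The picture changes if a pool only has to approximate the integer hull within a fixed factor $\gamma$.
Let the classes have at most $n$ items, where $n\ge g^2$ and $g$ is large.
Then the optimal worst-case pool size is $(\log_g n)^{\Theta(g\log g)}$ for $1<\gamma<2$ and $g^{\Theta(g)}$ for $\gamma>2$.
Thus a polynomial in $g!$ is necessary and sufficient above the factor two, and no function of $g$ suffices below it.
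Finally, cuts with at most $t$ distinct positive coefficients per class lose a factor $\Theta(1+(\log g)/t)$ in the worst case.
This limits every lifting rule that gives identical items the same lifting coefficient.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the polytope
\begin{equation}\label{eq:P}
  P=\conv(X),\qquad X\subseteq\{0,1\}^N,
\end{equation}
where $X$ describes the subsets of an item set $N$ that one bin or machine can accommodate.
We identify sets with their incidence vectors and write $x(S)=\sum_{j\in S}x_j$.
We call $X$ a \emph{slot} if it is closed under taking subsets and contains all singletons.
The items are partitioned into $g$ \emph{classes}, and feasibility of $x$ depends only on the numbers $x(G)$ for the classes $G$.
Hence $X$ is invariant under the group $\Pi$ of all permutations that map each class to itself.

In logic-based Benders decomposition, $X$ is accessed through an oracle.
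For a \emph{conflict}, i.e., an infeasible set $C$, the master problem receives the cut $x(C)\le|C|-1$ or a lifted version
\begin{equation}\label{eq:lifted}
  x(C)+\sum_{j\notin C}l_jx_j\le|C|-1 .
\end{equation}
\emph{Sequential lifting}~\cite{Padberg} goes through $N\setminus C$ in some order.
With $S$ denoting the items that precede $j$, it sets
\begin{equation}\label{eq:seq}
  l_j=|C|-1-\max\Big\{x(C)+\sum_{k\in S}l_kx_k : x\in X,\ x_j=1\Big\}.
\end{equation}

Hojny and Roy~\cite{HR} use $\Pi$ in two ways that concern us here.
Their \emph{symmetric cut pool} keeps one representative of each orbit of cuts and separates the whole orbit by sorting.
The cost of a pool is thus governed by its number of orbits.
They also consider whether symmetry brings the number of liftings of a conflict down from $O(|N|!)$ to $O(g!)$.
They reject this idea because identical items can receive different coefficients in~\eqref{eq:seq}, and they turn to weaker \emph{replacement coefficients}, which are constant on each class.
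This leaves three questions:
(Q1)~\emph{How many inequivalent liftings can a conflict cut have?}
(Q2)~\emph{How many orbits does a pool need to approximate $P$?}
(Q3)~\emph{How much is lost by using few different coefficients per class?}

For knapsack constraints, the lifting coefficient of an item with respect to a minimal cover takes one of two consecutive values~\cite{BZ}.
A fixed number of classes therefore gives polynomially many orbits of lifted minimal covers~\cite{HRknap}.
For arbitrary slots, an orbit of cuts bounds a sum of so-called ordered norms.
The sparsification of such norms by Chakrabarty and Swamy~\cite{CS}, applied class by class, approximates $P$ within any fixed factor by $n^{O(g)}$ orbits, where $n\ge g$ bounds the class sizes.
In the related portfolio problem for ordered norms, a nearly polynomial dependence on the dimension cannot be avoided, even for large factors~\cite{GMS}.
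Symmetric $0/1$-polytopes can also have almost factorially many facets~\cite{CF}, but this counts facets rather than orbits.
We are not aware of earlier tight bounds for any of the three questions.

\paragraph{Outline.}
Section~\ref{sec:pools} fixes notation and provides the slots used in our lower bounds.
Section~\ref{sec:count} answers (Q1): for $g,r\ge3$ and conflicts of size $r+1$, the maximum is $2^{\Theta(g\sqrt r)}$ (Theorem~\ref{thm:count}).
Section~\ref{sec:size} contains our main result, Theorem~\ref{thm:main}, which answers (Q2) for every fixed factor $\gamma>1$ except $\gamma=2$.
For large $g$ and $n\ge g^2$, the worst-case number of orbits is $(\log_g n)^{\Theta(g\log g)}$ if $\gamma<2$ and $g^{\Theta(g)}$ if $\gamma>2$.
The second bound remains tight if one only wants to approximate the sequential liftings of a single conflict (Corollary~\ref{cor:lift}).
Section~\ref{sec:coef} answers (Q3): with $t$ distinct positive coefficients per class, the worst-case loss is $\Theta(1+(\log g)/t)$ (Theorem~\ref{thm:coef}).
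All worst cases are taken over arbitrary slots.
We do not claim that they occur in the geometric packing problems of~\cite{HR}.

\section{Slots and Cut Pools}\label{sec:pools}

A \emph{cut} is a vector $\alpha\in\R^N_{\ge0}$ such that $\alpha^\top x\le1$ is valid for $P$.
On $\R^N_{\ge0}$, every valid inequality is implied by a cut, because negative coefficients can be raised to zero and all singletons are feasible.
We fix an order of the items in each class and call a vector \emph{sorted} if it is non-increasing on each class.
Every orbit of cuts has exactly one sorted member.
Put
\[
  \val{\alpha}{x}=\max_{\pi\in\Pi}\pi(\alpha)^\top x .
\]
If $\alpha$ and $x$ are both sorted, then $\val\alpha x=\alpha^\top x$.

\begin{definition}
A \emph{pool} is a set $\cA$ of sorted cuts, and its relaxation is
\[
  Q(\cA)=\{x\in[0,1]^N:\val\alpha x\le1\text{ for all }\alpha\in\cA\}.
\]
The \emph{gap} of $\cA$ is the least $\gamma$ with $Q(\cA)\subseteq\gamma P$.
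By $K(g,n,\gamma)$ we denote the least $K$ such that every slot with $g$ classes of at most $n$ items each has a pool of at most $K$ cuts with gap at most~$\gamma$.
\end{definition}

The gap is the largest ratio between the maxima of a nonnegative linear objective over $Q(\cA)$ and over $P$.
For a vector $\xi$ of item counts, let $\chi(\xi)$ be the sorted $0/1$-vector that selects the first $\xi_G$ items of each class $G$.
We use the same notation for a subset of the classes.

\paragraph{Excluding Further Symmetries}
A lower bound on the number of $\Pi$-orbits would say little if the slot had many symmetries outside $\Pi$.
We call a slot \emph{rigid} if $\Pi$ is the group of all permutations of $N$ that preserve $X$.

\begin{lemma}\label{lem:rigid}
Let $X$ be a slot with $g$ classes, all but at most one of which are feasible sets, and let $n\ge|N|+g$.
By adding items to the feasible classes, one obtains a rigid slot $X'$ with classes of at most $n$ items whose restriction to $N$ is $X$.
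If $X'$ has a pool of $K$ cuts with gap at most $\gamma$, then $X$ has a pool of at most $K$ cuts with gap at most $\gamma$.
\end{lemma}
\begin{proof}
Append items to the feasible classes until they have distinct sizes in $\{n-g+1,\dots,n\}$.
Declare a set $S$ feasible if $S\cap N\in X$ and $S$ contains no enlarged class entirely.
The enlarged classes are inclusion-wise minimal conflicts, and all other minimal conflicts are subsets of $N$.
So the enlarged classes are exactly the minimal conflicts with more than $|N|$ items.
Since their sizes differ, every symmetry maps each of them to itself, and thus also the remaining class.
For the last claim, set the new variables to zero and delete their coefficients from the sorted cuts.
\end{proof}

\paragraph{Budget Slots}
Most of our examples have the following form.
One class $C$ has $r+1$ items, where $r\ge1$.
The other classes are combined into \emph{groups} $N_1,\dots,N_s$.
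Group $j$ has a non-decreasing cost function $H_j$ of its vector $\xi^j$ of item counts, with $H_j(0)=0$ and $H_j\le H_{\max}\le r$.
A vector $x$ is feasible if and only if
\begin{equation}\label{eq:budget}
  x(C)+\sum_{j=1}^sH_j(\xi^j)\le r .
\end{equation}
We call this a \emph{budget slot}.
The class $C$ is a minimal conflict, and every other class is feasible.
To reach a prescribed number of classes, we may add \emph{dummy classes}, which are single items without influence on feasibility.
Their lifting coefficients are zero, and all points we construct vanish on them.

The first lemma says that, for concave costs, sequential lifting coincides with the greedy algorithm for polymatroids~\cite{Edmonds}.

\begin{lemma}\label{lem:greedy}
Consider a budget slot with $H_j(\xi^j)=h(x(N_j))$ for all $j$, where $h\colon\Z_{\ge0}\to\Z_{\ge0}$ is concave and non-decreasing.
In every sequential lifting of $C$, the $k$-th lifted item of a group receives the coefficient $h(k)-h(k-1)$.
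\end{lemma}
\begin{proof}
We use induction along the lifting order.
By concavity, any $i$ of the claimed coefficients of one group sum to at most $h(i)$.
By~\eqref{eq:budget}, the claimed coefficient of the current item thus gives a valid inequality.
No larger value is valid, because the first $k$ lifted items of its group together with $r-h(k)$ items of $C$ form a feasible set at which the inequality is tight.
\end{proof}

\begin{lemma}\label{lem:member}
In a budget slot, let $y$ vanish on $C$ and equal $\sum_\xi\lambda_{j,\xi}\chi(\xi)$ on each group $N_j$, where $\lambda\ge0$ and $\sum_\xi\lambda_{j,\xi}\le1$.
If $\sum_{j,\xi}\lambda_{j,\xi}H_j(\xi)\le r-H_{\max}$, then $y\in P$.
\end{lemma}
\begin{proof}
After putting the missing weight on $\xi=0$, the vector $\lambda$ lies in a product $\Delta$ of $s$ simplices and in the halfspace given by the cost bound.
Every vertex of this intersection is a vertex of $\Delta$ or lies on an edge of $\Delta$.
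The ends of an edge differ in one group only, so both have cost at most $(r-H_{\max})+H_{\max}$.
Hence $\lambda$ is a convex combination of vertices of $\Delta$ of cost at most $r$.
These correspond to points of $X$.
\end{proof}

\section{Counting Lifted Conflict Cuts}\label{sec:count}

Two liftings are \emph{equivalent} if they lie in the same $\Pi$-orbit, that is, if they have the same multiset of coefficients on each class.

\begin{theorem}\label{thm:count}
Let $g,r\ge3$.
The maximum number of inequivalent sequential liftings of a conflict of size $r+1$ in a slot with $g$ classes is $2^{\Theta(g\sqrt r)}$.
The lower bound holds for a minimal conflict in a rigid slot.
\end{theorem}
\begin{proof}
For the upper bound, fix a lifting order and a class $G$.
Let $j_1,j_2,\dots$ be the items of $G\setminus C$ in this order, and let $m=\max_{x\in X}x(G)$.
All lifting coefficients are nonnegative integers, and the maximum in~\eqref{eq:seq} is attained by a subset of $C\cup S\cup\{j\}$.
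Replacing $j_k$ by $j_{k+1}$ in such a maximizer for $j_k$ shows $l_{j_{k+1}}\le l_{j_k}$.

Next, let $k>m$.
A maximizer for $j_k$ contains $j_k$ and at most $m-1$ other items of $G$, so it misses some $j_i$ with $i\le m$.
Replacing $j_k$ by $j_i$ gives a feasible set, which satisfies the inequality obtained before lifting $j_k$.
Therefore $l_{j_k}\ge l_{j_i}\ge l_{j_m}$, and so $l_{j_k}=l_{j_m}$.

The coefficients on $G$ are thus determined by those of the first $\min\{m,|G\setminus C|\}$ lifted items.
These items form a feasible set, so their coefficients sum to at most $r$.
They are hence given by a partition of an integer in $\{0,\dots,r\}$.
An integer $i$ has at most $e^{\pi\sqrt{2i/3}}$ partitions~\cite[Thm.~14.5]{Apostol}.
This leaves at most $\big((r+1)e^{\pi\sqrt{2r/3}}\big)^g=2^{O(g\sqrt r)}$ inequivalent liftings.

For the lower bound, let $u\ge1$ be the largest integer with $u(2u+1)\le r$.
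Take a budget slot with $s=\lfloor(g-1)/2\rfloor$ groups, each made of two classes of $u$ items, and with
\[
  h(k)=\sum_{i=1}^{\min\{k,2u\}}(2u+1-i)\le r .
\]
By Lemma~\ref{lem:greedy}, the items of a group receive the coefficients $2u,2u-1,\dots,1$ in lifting order.
Any $u$ of these values can be given to the first class of the group.
We obtain $\binom{2u}{u}^s\ge2^{us}=2^{\Omega(g\sqrt r)}$ inequivalent liftings.

Finally, apply Lemma~\ref{lem:rigid} and lift the new items last.
The old coefficients do not change, and by the first paragraph they are the largest ones in their classes.
The liftings therefore remain inequivalent.
\end{proof}

\section{The Size of Symmetric Cut Pools}\label{sec:size}

By Theorem~\ref{thm:count}, three classes already allow superpolynomially many liftings.
We now ask how many orbits are needed if a constant factor may be lost.

\begin{theorem}\label{thm:main}
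Fix $\gamma>1$ and let $n\ge g^2$.
With implied constants depending only on $\gamma$, the following holds.
\begin{enumerate}
\item[(a)] If $\gamma<2$, $g\ge2$, and $n$ is sufficiently large in terms of $\gamma$, then $K(g,n,\gamma)=(\log_gn)^{\Theta(g\log g)}$.
\item[(b)] If $\gamma>2$ and $g$ is sufficiently large in terms of $\gamma$, then $K(g,n,\gamma)=g^{\Theta(g)}$.
\end{enumerate}
Both lower bounds hold for rigid slots.
\end{theorem}

We prove the upper bounds first, since they show where the factor two comes from.

\subsection{Upper Bounds}\label{sec:upper}

Let $m_G=\max_{x\in X}x(G)$ and
\[
  P_0=\{x\in[0,1]^N:x(G)\le m_G\text{ for all classes }G\}.
\]
This is the relaxation of a pool of $g$ \emph{cardinality cuts}.
Once these are present, any family of cuts can be thinned out.

\begin{proposition}\label{prop:upper}
Let $\cF$ be a finite pool of a slot with $g\ge2$ classes, and let $\varepsilon\in(0,1]$.
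\begin{enumerate}
\item[(a)] If $n\ge g^2$ bounds the class sizes, there is $\cA\subseteq\cF$ with $|\cA|\le(\log_gn)^{O(g\log(g)/\varepsilon)}$ and $P_0\cap Q(\cA)\subseteq(1+\varepsilon)Q(\cF)$.
\item[(b)] For arbitrary class sizes, there is $\cA\subseteq\cF$ with $|\cA|\le g^{O(g/\varepsilon)}$ and $P_0\cap Q(\cA)\subseteq(2+\varepsilon)Q(\cF)$.
\end{enumerate}
\end{proposition}

The proof uses a normal form for cuts, a rounding estimate (Lemma~\ref{lem:round}), and an exchange inequality (Lemma~\ref{lem:exchange}).

\paragraph{Chains}
A \emph{position} is a pair $p=(G,k)$ with $1\le k\le|G|$.
Let $\topk_{G,k}(x)$ be the sum of the $k$ largest entries of $x$ on $G$.
For a sorted cut with coefficients $\alpha_{G,1}\ge\dots\ge\alpha_{G,|G|}$ on $G$, set $\alpha_{G,|G|+1}=0$ and define
\[
  w_p(\alpha)=(\alpha_{G,k}-\alpha_{G,k+1})\min\{k,m_G\}\ge0,
  \qquad
  a_p(x)=\frac{\topk_{G,k}(x)}{\min\{k,m_G\}} .
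\]
Summation by parts gives
\begin{equation}\label{eq:normal}
  \val\alpha x=\sum_pw_p(\alpha)a_p(x),
  \qquad
  \sum_{k=1}^{|G|}w_{(G,k)}(\alpha)=\sum_{k=1}^{m_G}\alpha_{G,k}\le1 .
\end{equation}
The inequality holds because any $m_G$ items of $G$ form a feasible set.

We arrange the positions of class $G$ in two ordered \emph{chains}.
The first is $k=1,2,\dots,m_G$, and the second, possibly empty, is $k=|G|,|G|-1,\dots,m_G+1$.
For $x\ge0$, the values $a_p(x)$ are non-increasing along each of the $2g$ chains.
For $x\in P_0$, they lie in $[0,1]$.
Let $W_p(\alpha)\in[0,1]$ be the total weight of $p$ and its predecessors in its chain.
On sorted cuts, $W_p(\alpha)$ and $\val\alpha x$ are linear in $\alpha$.

\paragraph{Rounding}
Put $\delta=\varepsilon/12$ and $\tau=\delta/(2g)$, and consider the grid
\[
  z_i=\frac{(1+\delta)^i-1}{2g},\qquad i=0,1,2,\dots
\]
It has $T=\lfloor\log_{1+\delta}(2g+1)\rfloor$ points in $(0,1]$, and $\log_{1+\delta}g\le T=O(\log(g)/\varepsilon)$.
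Let $\rd u$ be the largest grid point not exceeding $u$.
As $z_{i+1}=(1+\delta)z_i+\tau$, we have
\begin{equation}\label{eq:grid}
  \rd u\ge\frac{u-\tau}{1+\delta}.
\end{equation}

\begin{lemma}\label{lem:round}
Let numbers $a_p\in[0,1]$ be non-increasing along each chain.
Let $d_p$ be the decrease from $p$ to its successor, with $d_p=a_p$ at the end of a chain.
If sorted cuts $\alpha,\alpha'$ satisfy $W_p(\alpha')\ge\rd{W_p(\alpha)}$ whenever $d_p>0$, then
\[
  \sum_pw_p(\alpha')a_p\ge\frac{1}{1+\delta}\Big(\sum_pw_p(\alpha)a_p-\delta\Big).
\]
\end{lemma}
\begin{proof}
We have $\sum_pw_pa_p=\sum_pW_pd_p$ and $\sum_pd_p\le2g$.
Now apply~\eqref{eq:grid}.
\end{proof}

For a chain $c$, a sorted cut $\alpha$, and $x\in P_0$, define the \emph{staircase}
\[
  \Sigma_c(\alpha,x)=\bigcup_{p\in c}\,(0,W_p(\alpha)]\times(0,a_p(x)]\subseteq(0,1]^2 .
\]
By~\eqref{eq:normal}, $\val\alpha x=\sum_c\area\Sigma_c(\alpha,x)$.
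A staircase does not record at which positions its steps occur, so its approximate shape can be described without reference to $n$.
The next lemma shows that two pairs of a cut and a point with similar staircases can still be compared.

\begin{lemma}\label{lem:exchange}
For sorted cuts $\alpha,\alpha'$ and $x,x'\in P_0$,
\[
  \val\alpha{x'}+\val{\alpha'}x\ge\sum_c\area\big(\Sigma_c(\alpha,x)\cap\Sigma_c(\alpha',x')\big).
\]
\end{lemma}
\begin{proof}
Let $(u,v)$ lie in the rectangle of position $p$ in $\Sigma_c(\alpha,x)$ and in that of position $p'$ in $\Sigma_c(\alpha',x')$.
If $p$ equals or precedes $p'$, then $u\le W_p(\alpha)$ and $v\le a_{p'}(x')\le a_p(x')$, so $(u,v)\in\Sigma_c(\alpha,x')$.
Otherwise $(u,v)\in\Sigma_c(\alpha',x)$ by the same argument.
\end{proof}

Part~(a) below uses the geometric grouping of positions from~\cite{CS}.
In part~(b), the step from a pairwise comparison to a small dominating family follows the minimax approach to majority tournaments of Alon et al.~\cite{ABKKW}.

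\begin{proof}[Proof of Proposition~\ref{prop:upper}]
(a) Split each chain into blocks on which $\lfloor\log_{1+\delta}k\rfloor$ is constant.
There are at most $b=1+\lfloor\log_{1+\delta}n\rfloor\le1+T\log_gn$ blocks per chain.
The \emph{type} of a cut is the list of the values $\rd{W_p(\alpha)}$ at the last positions of all blocks.
These values are non-decreasing along a chain, so the number of types is at most
\[
  \binom{b+T}{T}^{2g}\le\big(e(2+\log_gn)\big)^{2gT}\le(\log_gn)^{8gT}.
\]
Let $\cA$ contain one cut of each type that occurs in $\cF$.

Take $x\in P_0\cap Q(\cA)$ and $\alpha\in\cF$, and let $\alpha'\in\cA$ have the type of $\alpha$.
Let $\bar a_p$ be the value of $a(x)$ at the last position of the block of $p$.
For $k\le k'$ we have $\topk_{G,k}(x)\le\topk_{G,k'}(x)\le\frac{k'}{k}\topk_{G,k}(x)$.
Hence $a_p(x)/(1+\delta)\le\bar a_p\le a_p(x)$.
Lemma~\ref{lem:round} applied to $\bar a$ yields
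\[
  1\ge\val{\alpha'}x\ge\frac1{1+\delta}\Big(\frac{\val\alpha x}{1+\delta}-\delta\Big).
\]
Thus $\val\alpha x\le(1+\delta)(1+2\delta)\le1+\varepsilon$.

\medskip
(b) We have to cut off all points of $U=P_0\setminus(2+\varepsilon)Q(\cF)$.
For each $x\in U$, choose $\alpha^x\in\cF$ with $\val{\alpha^x}x>2+12\delta$.
The \emph{shape} of $x$ is the list of the $2g$ rounded staircases
\[
  \widetilde\Sigma_c(x)=\bigcup_{p\in c}\,(0,\rd{W_p(\alpha^x)}]\times(0,\rd{a_p(x)}]\subseteq\Sigma_c(\alpha^x,x).
\]
Each of them is described by a monotone path in a $T\times T$ grid.
So there are at most $\binom{2T}{T}^{2g}\le16^{gT}$ shapes.
We show that $2gT+1$ members of $\cF$ cut off the set $U'\subseteq U$ of all points of one shape.
This proves the claim, since $(2gT+1)16^{gT}=g^{O(g/\varepsilon)}$.

By~\eqref{eq:grid}, applying $u\mapsto(u-\tau)/(1+\delta)$ to both coordinates maps $\Sigma_c(\alpha^x,x)\cap(\tau,1]^2$ into $\widetilde\Sigma_c(x)$.
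Consequently,
\[
  \sum_c\area\widetilde\Sigma_c(x)\ge\frac{\val{\alpha^x}x-4g\tau}{(1+\delta)^2}\ge2\omega,
  \qquad\text{where }\omega=\frac{1+5\delta}{(1+\delta)^2}>1+2\delta .
\]
The last inequality uses $\delta\le1/12$.
Lemma~\ref{lem:exchange} now gives
\begin{equation}\label{eq:pair}
  \val{\alpha^x}y+\val{\alpha^y}x\ge2\omega\qquad\text{for all }x,y\in U'.
\end{equation}

Let $Y\subseteq U'$ be finite and let $A=(\val{\alpha^x}y)_{x,y\in Y}$.
By~\eqref{eq:pair}, $\nu^\top A\nu\ge\omega$ for every probability vector $\nu$.
By the minimax theorem, there is a probability vector $\mu$ such that all entries of $\mu^\top A$ are at least $\omega$.
So the compact sets $\{\alpha\in\conv\cF:\val\alpha y\ge\omega\}$, $y\in U'$, have the finite intersection property.
We obtain a single cut $\bar\alpha\in\conv\cF$ with $\val{\bar\alpha}y\ge\omega$ for all $y\in U'$.

It remains to replace $\bar\alpha$ by few members of $\cF$.
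For each chain and each positive grid point $z$ that $W(\bar\alpha)$ reaches on this chain, let $p$ be the first position with $W_p(\bar\alpha)\ge z$, and require $W_p(\alpha')\ge z$.
These are at most $2gT$ linear constraints on the multipliers of a convex combination $\alpha'$ of $\cF$, and $\bar\alpha$ satisfies them.
A basic feasible solution has at most $2gT+1$ positive multipliers.
It satisfies $W_p(\alpha')\ge\rd{W_p(\bar\alpha)}$ at all positions.
By Lemma~\ref{lem:round}, $\val{\alpha'}y\ge(\omega-\delta)/(1+\delta)>1$ for all $y\in U'$.
Hence each $y\in U'$ violates the orbit of a cut with a positive multiplier.
\end{proof}

\subsection{Lower Bounds}

Our lower bounds exhibit many sorted points outside $\gamma P$.
A pool with gap at most $\gamma$ must cut off each of them.
On sorted points, an orbit acts as one linear inequality.
Therefore, \emph{one orbit cannot cut off all members of a set of sorted points whose average lies in $P$}.
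We begin with two classes.

\begin{example}\label{ex:hyperbola}
Let $R\ge2$ and $M\ge1$ be integers, and write $[M]=\{1,\dots,M\}$.
Take two classes of $R^M$ items, and let the counts $(\xi_1,\xi_2)$ be feasible if $\xi_1\xi_2\le R^M$.
Put
\[
  \kappa^\sigma=(R^\sigma,R^{M+1-\sigma}),\qquad\sigma\in[M].
\]
We claim that, for every probability vector $\nu\in\R^M$ with largest entry $\rho$, there are $\lambda_\xi\ge0$ with
\begin{equation}\label{eq:shift}
  \sum_\sigma\nu_\sigma\chi(\kappa^\sigma)=\sum_{\xi}\lambda_\xi\chi(\xi),
  \qquad\sum_\xi\lambda_\xi=1+\rho,
\end{equation}
where $\xi$ ranges over the feasible counts whose entries are zero or powers of $R$.

To see this, split $(0,1]$ into consecutive half-open intervals $I_1,\dots,I_M$ of lengths $\nu_1,\dots,\nu_M$.
For $u\in(0,1+\rho]$, let $\xi_1(u)=R^\sigma$ if $u-\rho\in I_\sigma$, and let $\xi_2(u)=R^{M+1-\sigma'}$ if $u\in I_{\sigma'}$.
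An entry not defined by these rules is zero.
If both entries are positive, then $\sigma<\sigma'$, because no interval is longer than $\rho$.
So $\xi(u)$ is feasible, and integrating $\chi(\xi(u))$ over $u$ gives~\eqref{eq:shift}.

Now let $y^\sigma=\frac{R}{R+1}\chi(\kappa^\sigma)$.
By~\eqref{eq:shift} with $\rho=1/R$, the average of any $R$ distinct points $y^\sigma$ lies in $P$.
On the other hand, let $v_i$ be the mean of $x$ over the first $\kappa^\sigma_i$ items of class $i$.
Every $x\in X$ satisfies $v_1+v_2\le1+v_1v_2\le1+1/R$, whereas $v_1+v_2=2R/(R+1)$ at $y^\sigma$.
Hence every pool with gap less than $2R^2/(R+1)^2$ has at least $M/R$ cuts.
\end{example}

Thus, for each $\gamma<2$, two classes of size $n$ can require $\Omega(\log n)$ orbits.
To reach the exponent $g\log g$, we place $\Omega(g\log g)$ independent copies of such a structure in only $g$ classes.
Copies that share classes operate at different scales of the item counts.
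The following definition lists what we need from one copy.

\begin{definition}
A \emph{gadget} consists of nonzero vectors $\kappa^1,\dots,\kappa^M\in\{0,\dots,D\}^q$, a non-decreasing function $\phi\colon\R^q_{\ge0}\to[0,1]$, and a number $\theta\ge0$ with the following properties.
\begin{enumerate}
\item[(G1)] For all $\sigma\in[M]$ and $\xi\in\R^q_{\ge0}$,
\[
  \frac1{|\supp\kappa^\sigma|}\sum_{k\in\supp\kappa^\sigma}\min\Big\{1,\frac{\xi_k}{\kappa^\sigma_k}\Big\}\le\phi(\xi)\le\|\xi\|_1 .
\]
\item[(G2)] For every probability vector $\nu\in\R^M$ with largest entry $\rho$, there are $\lambda_\xi\ge0$, $\xi\in\{0,\dots,D\}^q$, with
\[
  \sum_\sigma\nu_\sigma\chi(\kappa^\sigma)=\sum_\xi\lambda_\xi\chi(\xi),\qquad
  \sum_\xi\lambda_\xi\le2,\qquad
  \sum_\xi\lambda_\xi\phi(\xi)\le\theta+\rho .
\]
\end{enumerate}
\end{definition}

\begin{example}\label{ex:gadgets}
The \emph{hyperbola gadget} has $q=2$, $D=R^M$, the vectors $\kappa^\sigma$ of Example~\ref{ex:hyperbola}, and $\theta=(1+1/R)/2$.
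Its function $\phi$ is the maximum over $\sigma$ of the left-hand side in (G1), so (G1) holds.
Let $\xi$ occur in~\eqref{eq:shift} and let $\sigma\in[M]$.
The two ratios $\xi_k/\kappa_k^\sigma$ are zero or integer powers of $R$, and their product is at most $1/R$.
One of them is therefore at most $1/R$, which shows $\phi(\xi)\le\theta$.
As $(1+\rho)\theta\le\theta+\rho$, property (G2) follows.

The \emph{simplex gadget} has $q=M$, $D=1$, the unit vectors as $\kappa^\sigma$, $\phi(\xi)=\min\{1,\|\xi\|_1\}$, and $\theta=0$.
Property (G1) is immediate.
For (G2), write $\nu$ as a nonnegative combination of the incidence vectors of its level sets $\{\sigma:\nu_\sigma\ge u\}$, $u\in(0,\rho]$.
The multipliers sum to $\rho$.
\end{example}

\begin{proposition}\label{prop:lower}
Consider a gadget and $\gamma>1$ with $\eta=(1/\gamma-\theta)/5>0$.
Let $B=1+\lceil4/\eta\rceil$, and let $s,L\ge1$ be integers with $B^L\le\eta s/4$.
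Then there is a budget slot with $sq+1$ classes and at most $(sq+sL)(qDB^2)^L$ items in which every pool with gap at most $\gamma$ has at least $(M^\eta/2)^{sL}$ cuts.
\end{proposition}
\begin{proof}
\emph{The slot.}
Put $J=sL$, $S_i=(qDB^2)^i$, $\Lambda=S_{L-1}$, and $\beta=\lceil(\theta+3\eta)J/4\rceil$.
Since $1\le B^L\le\eta J/4$, we have
\begin{equation}\label{eq:beta}
  (\theta+2\eta)\frac J4+B^L\le\beta\le(\theta+4\eta)\frac J4<\frac{J}{4\gamma}.
\end{equation}
Take $r=\Lambda\beta$ and $s$ groups, each with $q$ classes of $D\Lambda$ items and with the cost function
\[
  H(\xi)=\Lambda\sum_{i=0}^{L-1}B^i\phi(\xi/S_i).
\]
We may take $H_{\max}=\Lambda B^L\le r$.
The number of items is $sqD\Lambda+\Lambda\beta+1$, which is within the claimed bound because $\beta<J$.

For $\xi\in\{0,\dots,D\}^q$ and $0\le i<L$, we have
\begin{equation}\label{eq:scales}
  H(S_i\xi)\le\Lambda B^i\Big(\phi(\xi)+\frac2{B-1}\Big).
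\end{equation}
Indeed, $\phi\le1$ bounds the total of the summands with index less than $i$ by $B^i/(B-1)$.
By (G1), the summand with index $i+d$, $d\ge1$, is at most $B^{i+d}qD(qDB^2)^{-d}\le B^{i-d}$.
These terms also total at most $B^i/(B-1)$.

\emph{Points outside $\gamma P$.}
A \emph{word} $\sigma\in[M]^J$ has a letter $\sigma_{ji}$ for each group $j$ and each $i\in\{0,\dots,L-1\}$.
Let $y^\sigma\in[0,1]^N$ be the sorted point that vanishes on $C$ and equals
\[
  \frac14\sum_{i=0}^{L-1}B^{-i}\chi(S_i\kappa^{\sigma_{ji}})
\]
on group $j$.
For each $k\in\supp\kappa^{\sigma_{ji}}$, take the mean of $x$ over the first $S_i\kappa^{\sigma_{ji}}_k$ items of the $k$-th class of group $j$.
Let $f_{ji}(x)$ be the average of these means over $k$, and define the linear function
\[
  f^\sigma(x)=\Lambda\sum_{j,i}B^if_{ji}(x).
\]
For binary $x$, property (G1) gives $f_{ji}(x)\le\phi(\xi^j/S_i)$, and hence
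\begin{equation}\label{eq:minorant}
  f^\sigma(x)\le\sum_jH(\xi^j).
\end{equation}
So $x(C)+f^\sigma(x)\le r$ is a valid inequality of the form~\eqref{eq:lifted}.
Moreover, $f_{ji}(y^\sigma)\ge B^{-i}/4$.
By~\eqref{eq:beta},
\begin{equation}\label{eq:violated}
  f^\sigma(y^\sigma)\ge\Lambda J/4>\gamma r,
\end{equation}
and therefore $y^\sigma\notin\gamma P$.

\emph{Averages inside $P$.}
Let $V$ be a nonempty set of words.
Let $\nu_{ji}$ be the distribution of the letter $\sigma_{ji}$ for uniformly random $\sigma\in V$, and let $\rho_{ji}$ be its largest entry.
We claim that the average of the points $y^\sigma$, $\sigma\in V$, lies in $P$ if $\sum_{j,i}\rho_{ji}\le\eta J$.

Let $\lambda^{ji}$ be the multipliers that (G2) provides for $\nu_{ji}$.
The vector $\chi(S_i\xi)$ arises from $\chi(\xi)$ by repeating each entry $S_i$ times and appending zeros, which is a linear operation.
On group $j$, the average thus equals
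\[
  \frac14\sum_iB^{-i}\sum_\xi\lambda^{ji}_\xi\chi(S_i\xi).
\]
The multipliers in this expression sum to at most $\frac12\sum_iB^{-i}\le1$.
By~\eqref{eq:scales}, (G2), and~\eqref{eq:beta}, the cost over all groups is at most
\[
  \frac\Lambda4\sum_{j,i}\Big(\theta+\rho_{ji}+\frac4{B-1}\Big)\le\Lambda(\theta+2\eta)\frac J4\le r-H_{\max}.
\]
The claim follows from Lemma~\ref{lem:member}.

\emph{Counting.}
Let $V\ne\emptyset$ be the set of words whose points violate a given sorted cut.
By the claim, $\sum_{j,i}\rho_{ji}>\eta J$.
The entropy of $\nu_{ji}$ is at most $\ln2+(1-\rho_{ji})\ln M$, as one sees by conditioning on whether the most likely letter occurs.
Subadditivity of entropy gives $\ln|V|\le J\ln2+(1-\eta)J\ln M$.
All $M^J$ points must be cut off, so at least $(M^\eta/2)^J$ cuts are needed.
\end{proof}

It remains to choose the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
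For the upper bounds, let $\cF$ consist of the sorted facet-defining cuts, so that $Q(\cF)=P$.
Apply Proposition~\ref{prop:upper} with $\varepsilon=\gamma-1$ in case~(a) and $\varepsilon=\min\{1,\gamma-2\}$ in case~(b), and add the $g$ cardinality cuts.

For the lower bound in~(a), fix $R$ with $(1+1/R)/2<1/\gamma$, which determines $\eta$ and $B$.
Use the hyperbola gadget with $M=\lceil4^{1/\eta}\log_gn\rceil$.
For~(b), we have $\eta=1/(5\gamma)$ and use the simplex gadget with $M=\lceil4^{1/\eta}\rceil$.
In both cases $q$ depends only on $\gamma$, and $\ln(qDB^2)\le c_1\log_gn$ for a constant $c_1=c_1(\gamma)$.
Put
\[
  s=\Big\lfloor\frac{g-1}q\Big\rfloor,\qquad
  L=\lfloor c_2\ln g\rfloor,\qquad
  c_2=\min\Big\{\frac1{4c_1},\frac1{2\ln B}\Big\}.
\]
Then $(qDB^2)^L\le n^{1/4}$ and $B^L\le\sqrt g$.
If $g$ exceeds a suitable constant $g_0(\gamma)$, then $L\ge1$ and $B^L\le\eta s/4$, so Proposition~\ref{prop:lower} applies.
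Including dummy classes, the slot has $O(gLn^{1/4})=O(n^{3/4}\log n)$ items.
This is at most $n-g$ if $g_0$ is large enough, so Lemma~\ref{lem:rigid} applies as well.
Since $M^{\eta/2}\ge2$, the resulting rigid slot requires
\[
  (M^\eta/2)^{sL}\ge M^{\eta sL/2}=M^{\Omega(g\log g)}
\]
cuts.
This is the claimed bound in both cases.

In case~(a) with $2\le g\le g_0(\gamma)$, we use Example~\ref{ex:hyperbola} with $g-2$ dummy classes.
Fix $R$ with $2R^2/(R+1)^2>\gamma$, let $M$ be maximal with $2R^M+2g\le n$, and apply Lemma~\ref{lem:rigid}.
We need $M/R=\Omega(\log n)$ cuts.
For bounded $g$ and large $n$, this is $(\log_gn)^{\Omega(g\log g)}$.
\end{proof}

\paragraph{Application to Lifting}
We can now say in which sense the bound $g!$ considered in~\cite{HR} is the right one.

\begin{corollary}\label{cor:lift}
Fix $\gamma>2$.
For a conflict $C$ in a slot with $g\ge2$ classes, let $\cF_C$ be the pool formed by its sequential liftings.
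There is $\cA\subseteq\cF_C$ with $|\cA|\le g^{O(g)}$ and $P_0\cap Q(\cA)\subseteq\gamma Q(\cF_C)$.
For every sufficiently large $g$, there are a slot and a minimal conflict for which every pool $\cA$ satisfying this inclusion has $g^{\Omega(g)}$ cuts, even if it may use cuts outside $\cF_C$.
\end{corollary}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}(b).
For the lower bound, take the budget slot from the proof of Theorem~\ref{thm:main}(b).
Its cost function is $H(\xi)=h(\|\xi\|_1)$ with $h(k)=\Lambda\sum_iB^i\min\{1,k/S_i\}$, which is concave and integral.

Given a word $\sigma$, lift the items of $N\setminus C$ in order of non-increasing value of $y^\sigma$.
For $u>0$, the set $Y_u=\{k:y^\sigma_k\ge u\}$ is an initial segment of this order.
By Lemma~\ref{lem:greedy} and~\eqref{eq:minorant},
\[
  \sum_{k\in Y_u}l_k=\sum_jh(|Y_u\cap N_j|)\ge f^\sigma(Y_u).
\]
Integrating over $u$ and using~\eqref{eq:violated} gives $\sum_{k\notin C}l_ky^\sigma_k>\gamma r$.
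So no $y^\sigma$ lies in $\gamma Q(\cF_C)$, and $\cA$ together with the cardinality cuts must cut off all of them.
The counting step of Proposition~\ref{prop:lower} shows $|\cA|+g\ge g^{\Omega(g)}$.
\end{proof}

\section{Cuts with Few Coefficients per Class}\label{sec:coef}

A cut lifted with the replacement coefficients of~\cite{HR} has at most two distinct positive coefficients on a class $G$, one on $G\cap C$ and one on $G\setminus C$.
The same holds for any other lifting rule that is constant on each $G\setminus C$.
To bound what such rules can achieve, let $\cA_t$ be the infinite pool of \emph{all} sorted cuts with at most $t$ distinct positive coefficients on each class.
Dyadic bucketing is the usual way to approximate symmetric norms within a factor logarithmic in the dimension, see~\cite{PRS}.
For slots, the logarithm of the number of classes is the correct order.

\begin{theorem}\label{thm:coef}
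Let $g\ge2$ and $t\ge1$.
The supremum of the gap of $\cA_t$ over all slots with $g$ classes is $\Theta(1+(\log g)/t)$.
\end{theorem}
\begin{proof}
For the upper bound, let $x\in Q(\cA_t)\subseteq P_0$, let $\alpha$ be a sorted cut, and let $\ell=\lceil\log_2g\rceil$.
By~\eqref{eq:normal}, the positions with $a_p(x)\le2^{-\ell}$ contribute at most $1$ to $\val\alpha x$.
Divide the other positions of each chain into $\ell$ buckets according to the interval $(2^{-i},2^{1-i}]$ containing $a_p(x)$.
In each class, keep the $\min\{t,2\ell\}$ buckets with the largest contribution.
Move the weight of each kept bucket to its last position, and discard all other weight.

The new weights $w'$ belong to the sorted vector $\alpha'$ with $\alpha'_{G,k}=\sum_{i\ge k}w'_{(G,i)}/\min\{i,m_G\}$.
It has at most $t$ distinct positive coefficients per class.
Since $a_p$ is non-increasing along chains, $\val{\alpha'}y\le\val\alpha y$ for all $y\ge0$.
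Hence $\alpha'\in\cA_t$, and
\[
  1\ge\val{\alpha'}x\ge\frac12\min\Big\{1,\frac t{2\ell}\Big\}\big(\val\alpha x-1\big).
\]
The gap is thus at most $1+\max\{2,4\ell/t\}$.

For the lower bound we may assume $g\ge3$, as every gap is at least $1$.
Let $s=g-1$, $L=\lfloor\log_2s\rfloor$, $\Lambda=4^{L-1}$, and $r=3\Lambda st$.
Take a budget slot with $s$ groups, each a single class of $\Lambda$ items, and with the concave integral cost
\[
  h(k)=\Lambda\sum_{i=0}^{L-1}\min\{2^i,k2^{-i}\}.
\]
We have $h(k)\le4\Lambda\sqrt k$ and $h(4^i)\ge\Lambda2^i$ for $i<L$, and we may take $H_{\max}=\Lambda s$.
Let $y$ vanish on $C$ and equal $\sum_{i=0}^{L-1}2^{-i-4}\chi(4^i)$ on every other class.
Lift the items of each class in their fixed order.
By Lemma~\ref{lem:greedy}, the left-hand side of the resulting lifting of $C$ at $y$ is
\[
  s\sum_{i=0}^{L-1}2^{-i-4}h(4^i)\ge\frac{s\Lambda L}{16}=\frac{L}{48t}\,r .
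\]
It therefore suffices to show $y\in Q(\cA_t)$.

Let $\alpha\in\cA_t$.
On a class $G\ne C$, it is a nonnegative combination of at most $t$ vectors $\chi(k)$ with $1\le k\le\Lambda$.
For each of these $k$, take the least $i$ with $4^i\ge k$, and let $I_G$ be the set of exponents obtained.
Let $y'$ vanish on $C$ and equal $\sum_{i\in I_G}2^{-i-1}\chi(4^i)$ on each $G\ne C$.
For each such pair $k,i$, we have $2^i<2\sqrt k$, so on $G$
\[
  \chi(k)^\top y=\frac{h(k)}{16\Lambda}\le\frac{\sqrt k}4\le k2^{-i-1}\le\chi(k)^\top y' .
\]
Hence $\alpha^\top y\le\alpha^\top y'$.
The multipliers defining $y'$ sum to at most $1$ per class, and their total cost is at most $2\Lambda st\le r-H_{\max}$.
By Lemma~\ref{lem:member}, $y'\in P$, and so $\val\alpha y=\alpha^\top y\le1$.
\end{proof}

\subsection*{Conclusion}
For arbitrary slots, symmetry does not reduce the number of sequential liftings to a function of $g$.
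It does bound the number of orbits needed to approximate the integer hull within any fixed factor above two.
That number is $g^{\Theta(g)}$ in the worst case, however many items there are.
Below two, the class sizes enter through the bound $(\log_gn)^{\Theta(g\log g)}$, for large $n\ge g^2$.
Lifting rules that are constant on classes cannot guarantee any constant factor, since they lose $\Omega(\log g)$ on some slots.

Three questions remain open.
First, we do not know for general $g$ whether $K(g,n,2)$ is bounded in $n$.
Second, Proposition~\ref{prop:upper}(b) is an existence result, and we have not bounded the number of oracle calls needed to find such a pool.
Third, special oracles, such as those for rectangle or sphere packing, may admit much smaller pools than our worst cases.

\begin{thebibliography}{99}

\bibitem{ABKKW}
N.~Alon, G.~Brightwell, H.~A.~Kierstead, A.~V.~Kostochka, and P.~Winkler.
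Dominating sets in $k$-majority tournaments.
\emph{Journal of Combinatorial Theory, Series B}, 96(3):374--387, 2006.

\bibitem{Apostol}
T.~M.~Apostol.
\emph{Introduction to Analytic Number Theory}.
Springer, 1976.

\bibitem{BZ}
E.~Balas and E.~Zemel.
Facets of the knapsack polytope from minimal covers.
\emph{SIAM Journal on Applied Mathematics}, 34(1):119--148, 1978.

\bibitem{CF}
F.~Castillo and L.~Ferroni.
Almost factorial many facets for 0/1-polytopes.
arXiv:2608.27247, 2026.

\bibitem{CS}
D.~Chakrabarty and C.~Swamy.
Approximation algorithms for minimum norm and ordered optimization problems.
In \emph{Proceedings of STOC 2019}, pages 126--137, 2019.

\bibitem{Edmonds}
J.~Edmonds.
Submodular functions, matroids, and certain polyhedra.
In \emph{Combinatorial Structures and Their Applications}, pages 69--87. Gordon and Breach, 1970.

\bibitem{GMS}
S.~Gupta, J.~Moondra, and M.~Singh.
Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees.
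arXiv:2311.03230, 2023.

\bibitem{HRknap}
C.~Hojny and C.~Roy.
Computational aspects of lifted cover inequalities for knapsacks with few different weights.
arXiv:2412.14919, 2024.

\bibitem{HR}
C.~Hojny and C.~Roy.
A framework for handling and exploiting symmetry in Benders decomposition.
arXiv:2511.22251. Extended version of a paper in \emph{Proceedings of IPCO 2026}, pages 441--456.

\bibitem{Padberg}
M.~W.~Padberg.
A note on zero-one programming.
\emph{Operations Research}, 23(4):833--837, 1975.

\bibitem{PRS}
K.~Patton, M.~Russo, and S.~Singla.
Submodular norms with applications to online facility location and stochastic probing.
In \emph{Proceedings of APPROX/RANDOM 2023}, 2023.

\end{thebibliography}
\end{document}
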